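# Reproducing Kernels Capture Every Learnable Attractive Structure in Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured False Discovery Rate (FDR) methods gain power by estimating the field of prior null probabilities. Perets and Mannor proposed doing this with a single penalized likelihood, changing only the reproducing kernel from one structure to the next. But a kernel records only pairwise relations, while a Bayes procedure can use the whole joint law. Here we determine when pairwise relations are enough.

Suppose the null indicators are attractive (multivariate totally positive). We prove that if any estimator recovers the field, then so does the kernel estimator, with a kernel computed from the field's first two moments. No graph, sparsity, smoothness or stationarity is assumed. The proof rests on a dimension-free inequality: for an attractive law on $N$ bits, the conditional mean given any $o(N)$ nats of side information lies close to a fixed subspace of dimension $o(N)$. Combined with masking, the estimator controls the FDR in finite samples and asymptotically attains oracle power. Positive association alone does not suffice: we give an associated, learnable field on which every kernel fails.

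## 1 Introduction

When many hypotheses are tested together, true effects tend to come in groups. A testing procedure can exploit this by estimating the prior probability $\alpha_i$ that hypothesis $i$ is null. Perets and Mannor [21] distinguish two kinds of knowledge that make this possible. **Dependencies** specify a joint law for the hypotheses. **Relations** say only which hypotheses resemble each other. They propose that relations, encoded in a Reproducing Kernel Hilbert Space (RKHS), can serve for arbitrarily structured hypothesis spaces.

Their optimality theorem assumes that the estimated field equals the true one. It therefore leaves the central question open: *if the field can be learned from the full dependency model, can it be learned through a kernel?*

There is good reason to doubt it. A field can be determined by very few bits, and so be easy to learn, while its covariance matrix is a multiple of the identity. We show that one qualitative assumption excludes this. The assumption is **attractiveness**: any two hypotheses are nonnegatively correlated, whatever the states of the others. It allows interactions of any order, range and strength.

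We first identify the spectral quantity that decides whether any kernel works (Theorem 4.1). Our main result, Theorem 4.2, bounds this quantity for every attractive law, either by the information in the field or by its Bayes risk. The bounds contain no factor that grows with the number of hypotheses. As a consequence, learnability from dependencies and learnability from relations are equivalent under attractiveness (Corollary 4.3).

Section 2 collects definitions and earlier work, and Section 3 sets up the model. Section 4 states the main results. Section 5 turns them into a decision rule. Section 6 treats range constraints at unobserved locations, and Section 7 gives examples. Proofs are in the supplementary sections.

## 2 Preliminaries, Related Works, and Positioning

Logarithms are natural, and $C$ denotes a universal constant whose value may change. The **FDR** is $\mathbb E[V/\max(R,1)]$, where $R$ counts rejections and $V$ counts rejected nulls.

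A law $\Pi$ on $\{0,1\}^N$ is **attractive**, or MTP$_2$, if
$$\Pi(x\vee y)\,\Pi(x\wedge y)\ge \Pi(x)\,\Pi(y)\quad\text{for all }x,y,$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We use three classical facts.

- **(F1)** Products, marginals and coordinate restrictions of MTP$_2$ functions are MTP$_2$ [13].
- **(F2)** Attractive laws are *associated*: any two nondecreasing functions have nonnegative covariance [9].
- **(F3)** Fix $x\in\{0,1\}^N$, let $J$ be a uniform subset of size $t\ge1$, and put $e_J=\|x\|_1-\frac Nt\sum_{j\in J}x_j$. Then $\mathbb E\exp(\lambda e_J)\le \exp(\lambda^2N^2/(8t))$ for all real $\lambda$, and $\mathbb Ee_J^2\le N^2/(4t)$ [12].

The **nuclear norm** of a random vector $Y\in\mathbb R^N$ is $\|Y\|_*=\operatorname{tr}[(\mathbb E YY^\top)^{1/2}]$. It is the trace norm of the map $v\mapsto\langle v,Y\rangle\in L^2$. Hence it is a norm, conditional expectation does not increase it, and
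$$\|Y\|_*\le\big(d\,\mathbb E\|Y\|_2^2\big)^{1/2}\quad\text{if $Y$ lies in a fixed subspace of dimension }d. \tag{1}$$

### 2.1 Related Works and Positioning

**Dependency-based testing** thresholds posterior null probabilities under a full joint model [11, 25, 27]. **Regularization-based testing** penalizes the field instead, by total variation [28] or an RKHS norm [21], or constrains it to a class of small Rademacher complexity [16]. In each case the analyst assumes that the chosen class fits the structure.

**Limits of linear and kernel methods.** Linear estimators are nearly minimax over orthosymmetric, quadratically convex classes [8]. They are suboptimal over total variation classes [24], and most simple concept classes have no good kernel embedding [4].

**Entropy and covariance.** Covariance always bounds entropy from above. A reverse bound for log-concave laws is equivalent to the slicing problem [6], which was solved in [14]. For general discrete laws, pinning arguments give decompositions into nearly independent pieces [2, 19], but do not control the spectrum of their means.

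**Positioning.** Theorem 4.2 is a reverse bound for attractive laws, which can be highly multimodal. It derives approximate low rank instead of assuming it. We know of no published dimension-free result of this kind.

The proof borrows several ideas:

- The crossover induction comes from Razborov's theorem on submodular complexity measures [22], and complementation within a slice from Berkowitz [5].
- Maxima and minima of sequential couplings appear in the transport proof of the four functions theorem [10]. Liu and Yin [17] use a related variational principle for approximate counting.
- The covariance comparison is Newman's [20].

Theorem 4.1 and the decision rule use standard techniques. The square root of a second-moment matrix is a familiar regularizer in multi-task learning [1], and the masking scheme follows [7, 15].

## 3 Problem Setup

### 3.1 The Spatially Varying Mixture Model

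The **field** $\alpha\in[0,1]^N$ is random, with an arbitrary law. Given $\alpha$, the null indicators $\theta_i\sim\mathrm{Bernoulli}(\alpha_i)$ are independent. Given $(\alpha,\theta)$, the p-values are independent, with density $f_0$ if $\theta_i=1$ and $f_1$ otherwise. Thus $p_i$ has conditional density $h_{\alpha_i}$, where
$$h_a=af_0+(1-a)f_1.$$
This is the model of [21]. Taking $\alpha=\theta$ includes every law for the null indicators.

We write $\Delta=\frac12\int|f_0-f_1|$ and $\eta=1-\Delta=\int\min(f_0,f_1)$, and assume $0<\Delta<1$. We also assume that $\bar\alpha=N^{-1}\sum_i\mathbb E\alpha_i$ lies in $(0,1)$. The model is called **attractive** if the law of $\theta$ is attractive. Limits refer to sequences of models with $N\to\infty$ and fixed $f_0,f_1$.

### 3.2 The Kernel Estimator and Its Benchmark

For a positive semidefinite matrix $K$, let $\|u\|_K^2=u^\top K^+u$ on the range of $K$, and $+\infty$ elsewhere. The point-wise estimator is
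$$\hat\alpha_K=\arg\min_{a\in[0,1]^N}\Big\{-\sum_{i=1}^N\log h_{a_i}(p_i)+\|a-\bar\alpha\mathbf 1\|_K^2\Big\}. \tag{2}$$
The regularization weight is absorbed into $K$. We impose exactly the box constraint that [21] enforces by a penalty.

We compare the two risks
$$\mathcal R(K)=\frac1N\mathbb E\|\hat\alpha_K-\alpha\|_2^2,\qquad \mathcal R^*=\frac1N\mathbb E\big\|\mathbb E[\alpha\mid p]-\alpha\big\|_2^2 .$$
The field is **learnable** if $\mathcal R^*\to0$. The benchmark $\mathcal R^*$ allows full knowledge of the joint law and unlimited computation.

The relations are summarized by
$$\Sigma=\mathbb E(\alpha-\bar\alpha\mathbf 1)(\alpha-\bar\alpha\mathbf 1)^\top,\qquad \rho=\frac1N\operatorname{tr}\Sigma^{1/2}\in[0,1].$$
Small $\rho$ means approximate low rank. At most $\rho N$ eigenvalues of $\Sigma$ exceed one, and the others sum to at most $\rho N$.

## 4 Point-wise Solution

Our first result holds for any field, attractive or not.

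**Theorem 4.1 (What Kernel Choice Can Achieve).**

(a) $\mathcal R(\Sigma^{1/2})\le 11\,\Delta^{-2}\rho^{1/3}$.

(b) Suppose $\alpha\in[\gamma,1-\gamma]^N$ for a fixed $\gamma>0$. If $\mathcal R(K_N)\to0$ for some deterministic sequence of kernels, then $\rho\to0$.

The proof is in Supplementary Section A. The question of the introduction is now whether learnability forces $\rho\to0$. Below, $I$ denotes mutual information.

**Theorem 4.2 (Attractive Structure Has Low Rank).** Let $\theta\in\{0,1\}^N$ have an attractive law.

(a) For every random variable $W$ defined jointly with $\theta$,
$$\frac1N\operatorname{tr}\Big[\operatorname{Cov}\big(\mathbb E[\theta\mid W]\big)^{1/2}\Big]\le C\left(\frac{1+I(W;\theta)}{N}\right)^{1/24}.$$

(b) In the model of Section 3,
$$\rho\le C\left(\frac1N+\frac{\log(e/\eta)}{\log(1/\mathcal R^*)}\right)^{1/24}.$$

The proof is in Supplementary Sections B and C. Taking $W=\theta$ in (a) gives a lower bound on entropy: an attractive law with a linear number of covariance eigenvalues bounded away from zero has entropy linear in $N$. Nothing is assumed about its largest eigenvalues.

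Theorems 4.1(a) and 4.2(b), together with $\mathcal R^*\le\mathcal R(K)$, give the following answer.

**Corollary 4.3 (Relations Suffice).** For any sequence of attractive models,
$$\mathcal R^*\to0\iff\rho\to0\iff\mathcal R(\Sigma^{1/2})\to0 .$$

In particular, learnability depends only on the first two moments of the field. It does not depend on $f_0$ and $f_1$, so it has no threshold in signal strength.

Both parts of Theorem 4.2 follow from a statement about subsamples.

**Proposition 4.4 (Predictions from a Sparse Subsample).** Let $\theta$ be attractive, and put $m_J=\mathbb E[\theta\mid\theta_J]$. Averaging over all sets $J$ of size $t$,
$$\mathbb E_J\|m_J-\mathbb E\theta\|_*\le CN(t/N)^{1/20}.$$

**Idea of the proof.** We generate many configurations that use different values of $\theta_J$ and share all other randomness. Some of them divide the hypotheses into cells. We then assemble a hybrid that copies an independent configuration on each cell. Attractiveness forces the hybrid to remain easy to predict, one coordinate at a time. But a coordinate can then be predicted only from its own cell. So most coordinates that depend on $\theta_J$ must have a near duplicate, and near duplicates give low rank. Treating one dyadic scale of $t$ at a time removes the dependence on $N$.

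## 5 Decision Rule and FDR Control

Let $f_0$ be uniform on $[0,1]$, let $N\ge2$, and put $\omega=N^{-1/2}$. Define
$$b_i=\mathbb 1\{p_i>1-\omega\},\qquad \tilde p_i=\begin{cases}p_i,&b_i=0,\\ (1-\omega)(1-p_i)/\omega,&b_i=1.\end{cases}$$
The masked values $\tilde p_i$ follow the same mixture model, with induced densities $\tilde f_0,\tilde f_1,\tilde h_a$.

Fit (2) to the masked values. Sort the hypotheses by increasing $\hat\ell_i=\hat\alpha_i\tilde f_0(\tilde p_i)/\tilde h_{\hat\alpha_i}(\tilde p_i)$, breaking ties by index. Take the longest initial segment $A$ with
$$\frac{1-\omega}{\omega}\cdot\frac{1+\sum_{i\in A}b_i}{1\vee\sum_{i\in A}(1-b_i)}\le q, \tag{3}$$
and reject $\{i\in A:b_i=0\}$. If there is no such segment, reject nothing.

**Theorem 5.1 (Validity and Oracle Power).**

(a) Suppose the null p-values are independent and uniform, and independent of the non-null p-values. Then the FDR is at most $q$, whichever $K$, $\bar\alpha$ and $f_1$ are supplied.

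(b) Suppose the model is attractive and learnable, $f_1$ is nonincreasing with $f_1(1-)=0$, and $K=\Sigma^{1/2}$. Fix $q'<q$, and let $\mathcal F$ be $\sigma(p)$ or $\sigma(\alpha,p)$. Let $A^*$ be any $\mathcal F$-measurable rejection set with
$$\sum_{i\in A^*}\mathbb P(\theta_i=1\mid\mathcal F)\le q'|A^*|.$$
Then the expected number of true discoveries of (3) is at least that of $A^*$ minus $o(N)$.

The proof is in Supplementary Section D. The two choices of $\mathcal F$ cover the oracle that knows the dependency model and the oracle that also knows the realized field.

## 6 Solution Over the Entire Domain

Perets and Mannor also consider requiring the fitted function to lie in $[0,1]$ at every location, observed or not. They replace this semi-infinite program by a point-wise fit followed by interpolation. The two programs can differ statistically as well as computationally.

**Proposition 6.1 (Global Constraints Remove the Rank Restriction).** Suppose $\alpha$ takes values in a finite set $\mathcal A$. There are a domain containing the $N$ observed locations and a kernel on it for which (2), with the range constraint imposed on the whole domain, has risk at most
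$$12\,\Delta^{-2}\big(\log(2|\mathcal A|)/N\big)^{1/4}.$$

The proof is in Supplementary Section A. The constructed domain depends on $\mathcal A$, so it carries information beyond pairwise relations. Corollary 4.3 shows that attractive models never need this information for consistency.

## 7 Evaluations on Explicit Structures

**Structures that are covered.** The function $a^x(1-a)^{1-x}$ is MTP$_2$ in $(a,x)$. By (F1), the model is therefore attractive whenever $\alpha$ has an MTP$_2$ density with respect to a product measure. This includes any coordinatewise increasing transform of a field $g$ with density proportional to
$$\exp\Big(-\sum_{i,j}W_{ij}\,\psi(g_i-g_j)-\sum_iV_i(g_i)\Big),\qquad W_{ij}\ge0,\quad\psi\text{ convex}.$$
The choices $\psi(x)=|x|$ and $\psi(x)=x^2$ give the total variation and Laplacian priors, on any graph and with any site potentials $V_i$. Ferromagnetic Ising models with arbitrary external fields are also covered. So are higher-order priors whose log-probability is a sum of convex functions of the null counts in overlapping pathways.

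**Association is not enough.** Test the $N=\binom n2$ edges of a network. Give the vertices independent fair bits $x_a$, and set $\alpha_{ab}=\frac34-\frac12x_ax_b$. The null indicators are nonincreasing functions of independent variables, so they are associated. The field has at most $2^n$ values, so it is learnable by Proposition 6.1.

However, $\alpha_{ab}$ contains the orthogonal component $-\frac18(2x_a-1)(2x_b-1)$. Hence $\Sigma\succeq \mathrm{Id}/64$ and $\rho\ge1/8$. By Theorem 4.1(b), no deterministic kernel makes (2) consistent.

**The form of the bounds is necessary.** Let $\alpha$ be constant on blocks of size $b$, with independent uniform values in $\{\frac14,\frac34\}$. This model is attractive, and
$$\rho=\frac1{4\sqrt b},\qquad I(\alpha;\theta)\le\frac Nb,\qquad \mathcal R^*\le e^{-cb}$$
for some $c=c(\Delta)>0$. So the logarithm in Theorem 4.2(b) cannot be removed, and neither exponent in that theorem can exceed $1/2$.

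## 8 Conclusions and Limitations

Kernel choice alone does not capture every learnable structure, but it captures every learnable attractive one. For this class, the first two moments decide whether the field can be recovered, and they supply a kernel that recovers it.

**Limitations.** **First**, the constants and the exponent $1/24$ are not optimized, and the bounds are not numerically useful at ordinary sample sizes. **Second**, the risk and power guarantees take $\Sigma$, $\bar\alpha$, $f_0$ and $f_1$ as given. The negative result does not cover kernels selected from the data. **Third**, errors are measured per hypothesis, so the power guarantee says nothing when only $o(N)$ discoveries are possible. **Fourth**, when the field is not learnable, a full dependency model may still outperform a kernel.

## A Proof of the Kernel Criterion (Theorem 4.1 and Proposition 6.1)

Write $u=\alpha-\bar\alpha\mathbf1$ and $\hat u=\hat\alpha-\bar\alpha\mathbf1$.

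**Step 1: A basic inequality.** Let $\hat\alpha$ minimize (2) over a closed convex set $\mathcal D\subseteq[0,1]^N$ that contains $\alpha$ almost surely. Suppose $\mathbb E\|u\|_K^2<\infty$. Condition on $\alpha$ and put
$$\phi_i(a)=\frac{h_a(p_i)-h_{\alpha_i}(p_i)}{h_a(p_i)+h_{\alpha_i}(p_i)}\in[-1,1].$$
Compare $\hat\alpha$ with $(\hat\alpha+\alpha)/2$, as in [29]. Convexity of the penalty gives
$$\tfrac12\|\hat u\|_K^2-\tfrac12\|u\|_K^2\le\sum_i\log(1+\phi_i(\hat\alpha_i))\le\sum_i\phi_i(\hat\alpha_i).$$
For fixed $a$, Cauchy–Schwarz gives
$$\mathbb E\phi_i(a)=-\frac12\int\frac{(h_a-h_{\alpha_i})^2}{h_a+h_{\alpha_i}}\le-\Delta^2(a-\alpha_i)^2.$$

The Lipschitz constant of $\phi_i$ is at most $2|f_0-f_1|(p_i)/h_{\alpha_i}(p_i)$, whose mean is at most $4$. For any $M>0$, it therefore exceeds $M$ for at most $4N/M$ indices on average.

Symmetrize with independent signs $\varepsilon_i$, and bound each of those exceptional terms by $2$. For the other terms, apply the contraction principle with an offset [18, Lemma 5]. It states that replacing an $M$-Lipschitz $\phi_i(a_i)$ by $Ma_i$ cannot decrease the expected supremum of a Rademacher sum plus a fixed function of $a$. Averaging over $\alpha$ gives
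$$\Delta^2\mathbb E\|\hat\alpha-\alpha\|_2^2\le\tfrac12\mathbb E\|u\|_K^2+\frac{8N}M+\mathbb E\sup_{v\in\mathcal D-\bar\alpha\mathbf 1}\big\{2M\langle\varepsilon,v\rangle-\tfrac12\|v\|_K^2\big\}. \tag{4}$$

**Step 2: Theorem 4.1(a).** For $K=\Sigma^{1/2}$ we have $\mathbb E\|u\|_K^2=\operatorname{tr}K=\rho N$. The last term of (4) is at most $2M^2\operatorname{tr}K$. Take $M=\rho^{-1/3}$. The case $\rho=0$ is immediate.

**Step 3: Proposition 6.1.** Let $\mathcal B=\operatorname{conv}\{\pm(a-\bar\alpha\mathbf 1):a\in\mathcal A\}$, with polar $\mathcal B^\circ$. Place the observed locations at the standard basis vectors, and add the set $\min(\bar\alpha,1-\bar\alpha)\mathcal B^\circ$ to the domain. Use the kernel $N\langle x,y\rangle$.

The candidate functions are $\bar\alpha+\langle v,\cdot\rangle$, with penalty $\|v\|_2^2/N$. By the bipolar theorem, the added constraints say exactly that $v\in\mathcal B$. Also,
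$$\mathbb E\sup_{v\in\mathcal B}\langle\varepsilon,v\rangle\le\sqrt{2N\log(2|\mathcal A|)}.$$
Apply (4) with $K=N\,\mathrm{Id}$ and $M=(N/\log(2|\mathcal A|))^{1/4}$.

**Step 4: Reduction for Theorem 4.1(b).** Comparing $\hat\alpha$ with $\bar\alpha\mathbf 1$ gives $\|\hat u\|_K^2\le N\log(1/\gamma)$. Fix $\tau>0$. Let $P$ project onto the eigenspaces of $K$ with eigenvalue at least $\tau$, and let $d$ be its rank. Split $u=(u-\hat u)+(\hat u-P\hat u)+P\hat u$ and use (1):
$$\rho\le\sqrt{\mathcal R(K)}+\sqrt{\tau\log(1/\gamma)}+\sqrt{d/N}.$$
It remains to show that $d=o(N)$ for every fixed $\tau$.

**Step 5: Many large eigenvalues force overfitting.** Suppose $d\ge\kappa N$ along a subsequence, with $\kappa>0$. Let $\xi_i(a)=(f_0-f_1)(p_i)/h_a(p_i)$. Given $\alpha$, the variables $\xi_i=\xi_i(\alpha_i)$ are independent and centered. They are bounded by $1/\gamma$ and have variance at least $4\Delta^2$. On $[\gamma/2,1-\gamma/2]$, the function $\xi_i(\cdot)$ is $4/\gamma^2$-Lipschitz.

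For a set $B$, let $P_B$ project onto the vectors in the range of $P$ that vanish on $B$. Its rank is at least $d-|B|$. The set $\hat B=\{i:|\hat\alpha_i-\alpha_i|>\gamma/2\}$ has size $o_P(N)$, and the box constraints are inactive outside it. Stationarity of (2) along the range of $P_{\hat B}$ gives
$$\|P_{\hat B}(\xi-2K^+Pu)\|_2\le(4/\gamma^2+2/\tau)\|\hat\alpha-\alpha\|_2=o_P(\sqrt N). \tag{5}$$

We use the small-ball bound [23, Corollary 2.4]. If $\zeta$ has independent centered entries with variance one and sub-Gaussian norm at most $L$, then for any matrix $A$ and vector $y$,
$$\mathbb P\big(\|A\zeta-y\|_2<\tfrac12\|A\|_F\big)\le2\exp\big(-c\|A\|_F^2/(L^4\|A\|^2)\big).$$
Apply this given $\alpha$, for a fixed $B$ with $|B|\le\kappa N/2$. The norm $\|P_B(\xi-2K^+Pu)\|_2$ is below $\Delta\sqrt{\kappa N/2}$ with probability at most $2e^{-c'N}$, where $c'=c'(\kappa,\gamma,\Delta)>0$. For small enough $\beta>0$, a union bound over all sets with $|B|\le\beta N$ contradicts (5). ∎

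## B Proof of the Subsample Bound (Proposition 4.4)

We may assume that the law $\Pi$ of $\theta$ is strictly positive. Indeed, flipping each bit independently with a small probability preserves attractiveness by (F1), and $\operatorname{Cov}(m_J)$ is continuous in $\Pi$.

Fix an order of the coordinates, and write
$$\pi_i(x_{<i})=\mathbb P(\theta_i=1\mid\theta_{<i}=x_{<i}),\qquad m_t=\mathbb E[\theta\mid\theta_{\le t}],\qquad \chi_u=\mathbb E\operatorname{Var}(\|\theta\|_1\mid\theta_{\le u}).$$
By (F1), each $\pi_i$ is nondecreasing. Fix integers $0\le u<t\le N$, $k\ge2$ and $L\ge1$, and a real $\epsilon>0$. Steps 1–5 prove
$$\frac{\|m_t-m_u\|_*}N\le\sqrt{L\epsilon}+\left(\frac1L+\frac2k+\sqrt{\frac{2k^3t}N}+e^{-\epsilon k}\frac{\chi_u}N\right)^{1/2}. \tag{6}$$

**Step 1: A submodular cost for samplers.** Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. A *sampler* is a map $S:(0,1)^N\to\{0,1\}^N$ of the form
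$$S_i(U)=\mathbb 1\{U_i\le s_i(U_{<i})\},$$
with measurable thresholds $s_i\in[0,1]$. Let $\mathrm{kl}$ and $\mathsf H$ denote Bernoulli relative entropy and entropy. Define
$$\mathcal C(S)=\sum_i\mathbb E\,\mathrm{kl}\big(s_i\,\|\,\pi_i(S_{<i})\big)=-\mathbb E\log\Pi(S)-\sum_i\mathbb E\,\mathsf H(s_i). \tag{7}$$
The equality follows by factorizing $\Pi$ and conditioning its $i$th factor on $U_{<i}$. The first form shows that $\mathcal C\ge0$.

The maps $S\vee S'$ and $S\wedge S'$ are samplers, with thresholds $\max(s_i,s_i')$ and $\min(s_i,s'_i)$. This operation preserves the sum of the entropy terms in (7). Attractiveness therefore gives
$$\mathcal C(S\vee S')+\mathcal C(S\wedge S')\le\mathcal C(S)+\mathcal C(S'). \tag{8}$$
By nonnegativity, each term on the left is also bounded by the right side.

For $y\in\{0,1\}^t$, let $S[y]$ be the sampler with $s_i=y_i$ for $i\le t$ and $s_i=\pi_i(S_{<i})$ for $i>t$. Its output depends on $U$ only through $Z=U_{>t}$. Call this output $X(y,Z)$. By induction on the coordinates, it is nondecreasing in $y$.

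Let $Y$ have the law of $\theta_{\le t}$, independently of $U$. Then $X=X(Y,Z)$ has law $\Pi$. Since $\mathcal C(S[y])=-\log\mathbb P(Y=y)$,
$$\mathbb E\,\mathcal C(S[Y])\le t\log 2\le t. \tag{9}$$
For a random sampler such as $S[Y]$, the cost integrates over $U$ only.

**Step 2: Cells and slices.** Take independent copies $Y^1,\dots,Y^k$ of $Y$, and set $S^l=S[Y^l]$. All these samplers use the same $U$. The *pattern* of coordinate $i$ is
$$w(i)=(S^1_i,\dots,S^k_i).$$
Coordinates with the same pattern form a *cell*. Those with $\|w(i)\|_1=r$ form *slice* $r$.

Define, coordinatewise,
$$T_r=\mathbb 1\Big\{\sum_{l}S^l\ge r\Big\}\quad(1\le r\le k),\qquad T_r^{-l}=\mathbb 1\Big\{\sum_{l'\ne l}S^{l'}\ge r\Big\}\quad(1\le r<k).$$
These are the outputs of sorting networks, which repeatedly replace two samplers by their maximum and minimum. So they are samplers, and (8) and (9) give
$$\sum_{r=1}^k\mathbb E\,\mathcal C(T_r)\le kt,\qquad\sum_{r=1}^{k-1}\mathbb E\,\mathcal C(T_r^{-l})\le(k-1)t. \tag{10}$$
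On slice $r$ we have $T_r^{-l}=1-S^l$. Outside slice $r$ we have $T_r=T_{r+1}$.

**Step 3: An independent sample on every cell is cheap.** Take further independent copies $Y^w$ of $Y$, one for each $w\in\{0,1\}^k$. For $1\le r<k$, define the hybrid
$$F_{r,i}=\begin{cases}X_i(Y^{w(i)},Z),&i\text{ in slice }r,\\ T_{r,i},&\text{otherwise.}\end{cases}$$
We claim that each $F_r$ is a sampler and that
$$\sum_{r=1}^{k-1}\mathbb E\,\mathcal C(F_r)\le4k^2t. \tag{11}$$
Thus exponentially many independent samples can be combined at a cost polynomial in $k$.

Fix $r$, and put $\tau_r=\mathbb E[\mathcal C(T_r)+\mathcal C(T_{r+1})]$. The operation
$$\operatorname{clip}(S)=(S\vee T_{r+1})\wedge T_r$$
keeps $S$ on slice $r$ and sets it to $T_r$ elsewhere. By (8), it adds at most $\tau_r$ to the expected cost.

We construct samplers $F^{(0)},\dots,F^{(k)}$ that equal $T_r$ outside the slice. On the slice, $F^{(l)}$ will use an independent copy of $Y$ for each value of the first $l$ pattern bits. Start with $F^{(0)}=\operatorname{clip}(S[Y])$.

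Given $Y^1,\dots,Y^k$, let $F$ and $F'$ be independent copies of the random map $F^{(l-1)}$, evaluated at the same $U$. Put $P=\operatorname{clip}(S^l)$ and $Q=\operatorname{clip}(T_r^{-l})$. These are complementary on the slice. Form
$$F^{(l)}=(F\wedge P)\vee(F'\wedge Q),\qquad \tilde F^{(l)}=(F\vee P)\wedge(F'\vee Q).$$
On the slice, $F^{(l)}$ copies $F$ where $S^l=1$ and $F'$ where $S^l=0$. The sampler $\tilde F^{(l)}$ does the reverse. Both equal $T_r$ elsewhere, so they have the same law. By (8),
$$\begin{aligned}\mathcal C(F^{(l)})+\mathcal C(\tilde F^{(l)})&\le\mathcal C(F\wedge P)+\mathcal C(F'\wedge Q)+\mathcal C(F\vee P)+\mathcal C(F'\vee Q)\\&\le\mathcal C(F)+\mathcal C(F')+\mathcal C(P)+\mathcal C(Q).\end{aligned}$$
Take expectations, divide by two and iterate. Since $F^{(k)}$ is the hybrid $F_r$,
$$\mathbb E\,\mathcal C(F_r)\le t+\tau_r+\frac12\sum_{l=1}^k\big(t+\mathbb E\,\mathcal C(T_r^{-l})+2\tau_r\big).$$
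By (10), the sum over $r$ is at most $(k+1)(3k-1)t\le4k^2t$. This proves (11).

**Step 4: Coordinates without a near duplicate carry little variance.** Define the following functions of $Z$:
$$d(i,j)=\mathbb P(X_i\ne X_j\mid Z),\qquad c_{ij}=\mathbb E[\operatorname{Cov}(X_i,X_j\mid Y_{\le u},Z)\mid Z].$$
Let
$$G=\{i:d(i,j)>\epsilon\text{ for all }j<i\}.$$
Given $(Y_{\le u},Z)$, the vector $X$ is a nondecreasing function of an attractive vector. It is therefore associated, and $c_{ij}\ge0$. The law of total variance gives $\mathbb E\sum_{i,j}c_{ij}\le\chi_u$.

Predict $F_{r,i}$ by $\hat F_{r,i}=\mathbb 1\{U_i\le\pi_i(F_{r,<i})\}$. If $s_{r,i}$ is the threshold of $F_r$, the error probability is $\mathbb E|s_{r,i}-\pi_i(F_{r,<i})|$. Pinsker's inequality, Cauchy–Schwarz and (11) give
$$\sum_{r,i}\mathbb P(\hat F_{r,i}\ne F_{r,i})\le\sqrt{2k^3tN}. \tag{12}$$

We now bound the same errors from below. Fix $i$ and condition on $U,Y^1,\dots,Y^k$, which fixes all patterns. Suppose $w=w(i)$ has weight $r$ with $1\le r<k$. Condition also on $Y^w_{\le u}$ and on every $Y^{w'}$ with $w'\ne w$.

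Write $X^w=X(Y^w,Z)$ and $B=\{j<i:w(j)=w\}$. Then $F_{r,i}=X_i^w$, while $\hat F_{r,i}$ is a $\{0,1\}$-valued function $g$ of $X^w_B$. The function $\sum_{j\in B}x_j-g(x_B)$ is nondecreasing. Under this conditioning, association gives
$$\begin{aligned}\mathbb P(X_i^w\ne g)&\ge\mathbb E[(X_i^w-\mathbb EX_i^w)(X_i^w-g)]\\&=\operatorname{Var}(X_i^w)-\operatorname{Cov}(X_i^w,g)\\&\ge\operatorname{Var}(X_i^w)-\sum_{j\in B}\operatorname{Cov}(X_i^w,X_j^w).\end{aligned}$$

Average over everything except $Z$. Given $Z$, the patterns are independent of the family $(Y^w)$, and $w(i)=w(j)$ has probability $(1-d(i,j))^k$. With $a_i=\mathbb P(X_i=1\mid Z)$, we obtain
$$c_{ii}\big(1-a_i^k-(1-a_i)^k\big)\le\sum_r\mathbb P(\hat F_{r,i}\ne F_{r,i}\mid Z)+\sum_{j<i}(1-d(i,j))^kc_{ij}.$$
Since $c_{ii}\le a_i(1-a_i)$, we have $c_{ii}(a_i^k+(1-a_i)^k)\le2/k$. Sum over $i\in G$, average over $Z$ and use (12):
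$$\mathbb E\sum_{i\in G}c_{ii}\le\frac{2N}k+\sqrt{2k^3tN}+e^{-\epsilon k}\chi_u. \tag{13}$$

**Step 5: Near duplicates give low rank.** Fix $Z=z$ and put
$$D^z=X(Y,z)-\mathbb E[X(Y,z)\mid Y_{\le u}].$$
Then $\mathbb E(D_i^z)^2=c_{ii}$ and $\mathbb E(D_i^z-D_j^z)^2\le d(i,j)$.

Give each $i\notin G$ a parent $j<i$ with $d(i,j)\le\epsilon$. This defines a forest whose roots are $G$. Sort its vertices into $L$ classes by depth modulo $L$, and let $G'$ be a class with $|G'|\le N/L$. Every vertex $i$ reaches some $\varphi(i)\in G\cup G'$ in fewer than $L$ upward steps. The triangle inequality gives $d(i,\varphi(i))\le L\epsilon$.

By (1), the vector $(D_i^z-D^z_{\varphi(i)})_i$ has nuclear norm at most $N\sqrt{L\epsilon}$. The vector $(D^z_{\varphi(i)})_i$ is a sum of rank-one terms $D_j^z\mathbf 1_{\varphi^{-1}(j)}$. Hence
$$\begin{aligned}\|D^z\|_*&\le N\sqrt{L\epsilon}+\sum_{j\in G\cup G'}\sqrt{|\varphi^{-1}(j)|\,c_{jj}}\\&\le N\sqrt{L\epsilon}+\sqrt{N\Big(\frac NL+\sum_{j\in G}c_{jj}\Big)}.\end{aligned}$$
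As a function of $Y$, the vector $m_t-m_u$ equals $\int D^z\,dz$. Convexity of the nuclear norm, Jensen's inequality and (13) prove (6).

**Step 6: Summing over scales.** Now choose the order uniformly at random. Put $u=\lfloor t/2\rfloor$ and $\sigma=t/N$. Then $\mathbb E\chi_u\le N/\sigma$. This follows from (F3) if $u\ge1$, and from $\chi_0\le N^2/4$ otherwise. Choose
$$\epsilon=\sigma^{1/5},\qquad L=\lceil\sigma^{-1/10}\rceil,\qquad k=\lceil2\sigma^{-1/4}\rceil.$$
Then $L\epsilon\le2\sigma^{1/10}$. The four terms in parentheses in (6) have means at most
$$\sigma^{1/10},\qquad\sigma^{1/4},\qquad\sqrt{54}\,\sigma^{1/8},\qquad\sigma^{-1}\exp(-2\sigma^{-1/20}).$$
Each is at most $C\sigma^{1/10}$ on $(0,1]$. Therefore
$$\mathbb E\|m_t-m_{\lfloor t/2\rfloor}\|_*\le CN(t/N)^{1/20}.$$
Apply this bound to $t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots,1$ and sum the geometric series. ∎

## C Proof of Low Rank under Attractiveness (Theorem 4.2)

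Let $J$ be a uniform subset of size $t$, independent of everything else.

**Step 1: Side information adds little to a subsample.** Let $\mu$ be the law of $\theta$ given $(J,\theta_J)$, and let $\nu$ be its law given $(J,\theta_J,W)$. Define
$$\Lambda(\lambda)=\log\mathbb E_\mu\exp\big(\lambda(\|\theta\|_1-\mathbb E_\mu\|\theta\|_1)\big).$$
For a set $A$, put $\xi_A=\sum_{i\in A}(\theta_i-\mathbb E_\mu\theta_i)$. For every real $\lambda$, (F2) and Jensen's inequality give
$$e^{\Lambda(\lambda)}\ge\mathbb E_\mu e^{\lambda\xi_A}\,\mathbb E_\mu e^{\lambda\xi_{A^c}}\ge\mathbb E_\mu e^{\lambda\xi_A}.$$

Take $A=\{i:\mathbb E_\nu\theta_i>\mathbb E_\mu\theta_i\}$ and $\lambda>0$. Apply the inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^g$ to $g=\lambda\xi_A$ and to $g=-\lambda\xi_{A^c}$. Adding the results,
$$\lambda\|\mathbb E_\nu\theta-m_J\|_1\le2\,\mathrm{KL}(\nu\|\mu)+\Lambda(\lambda)+\Lambda(-\lambda).$$
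The mean of the relative entropy is $I(W;\theta\mid J,\theta_J)\le I(W;\theta)$.

The sum $\Lambda(\lambda)+\Lambda(-\lambda)$ is unchanged if we center at $\frac Nt\sum_{j\in J}\theta_j$ instead. By Jensen's inequality and (F3), its mean is at most $\lambda^2N^2/(4t)$. Optimizing over $\lambda$ gives
$$\mathbb E\|\mathbb E_\nu\theta-m_J\|_2^2\le\mathbb E\|\mathbb E_\nu\theta-m_J\|_1\le N\sqrt{2I(W;\theta)/t}. \tag{14}$$

**Step 2: Part (a).** For each fixed $J$, the vector $\mathbb E[\theta\mid W]$ is the conditional expectation of $\mathbb E_\nu\theta$ given $W$. By (1), (14) and Proposition 4.4,
$$\frac1N\|\mathbb E[\theta\mid W]-\mathbb E\theta\|_*\le\big(2I(W;\theta)/t\big)^{1/4}+C(t/N)^{1/20}.$$
Put $\iota=(1+I(W;\theta))/N$. If $\iota\ge1$, the claim is trivial. Otherwise take $t=\lceil N\iota^{5/6}\rceil\le2N\iota^{5/6}$. Both terms are then at most $C\iota^{1/24}$.

**Step 3: A learnable field is visible in a subsample.** Put
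$$\tilde\alpha=\mathbb E[\alpha\mid p],\qquad g_i(x)=\mathbb E[\alpha_i\mid\theta=x],\qquad e_i(x)=\mathbb E\big[|\tilde\alpha_i-g_i(x)|\,\big|\,\theta=x\big].$$
Since $g_i(\theta)=\mathbb E[\alpha_i\mid\theta,p]$, Jensen's inequality gives $\sum_i\mathbb Ee_i(\theta)\le N\sqrt{\mathcal R^*}$.

Fix $r>0$. If $x$ and $x'$ differ in at most $r$ coordinates, the two conditional laws of $p$ have a common part of mass at least $\eta^r$. Integrating the triangle inequality over this part gives
$$\eta^r|g_i(x)-g_i(x')|\le e_i(x)+e_i(x'). \tag{15}$$

Fix $J$ and $i\notin J$. Since $\mathbb E[\theta_i\mid\alpha,\theta_J]=\alpha_i$, we have $m_{J,i}=\mathbb E[\alpha_i\mid\theta_J]$ and
$$\mathbb E(\alpha_i-m_{J,i})^2=\mathbb E[(\theta_i-m_{J,i})\alpha_i]=\mathbb E\operatorname{Cov}(\theta_i,g_i(\theta)\mid\theta_J). \tag{16}$$

Condition on $\theta_J$, and put $v=m_{J,i}(1-m_{J,i})$. The covariance vanishes if $v=0$, so suppose $v>0$. By (F2), the law of $\theta$ given $\theta_i=1$ stochastically dominates its law given $\theta_i=0$. These laws therefore have a coupling $\theta^0\le\theta^1$ [26]. For every function $g$,
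$$\operatorname{Cov}(\theta_i,g(\theta)\mid\theta_J)=v\,\mathbb E[g(\theta^1)-g(\theta^0)].$$
In particular, $v\,\mathbb E\|\theta^1-\theta^0\|_1=\operatorname{Cov}(\theta_i,\|\theta\|_1\mid\theta_J)$.

Take $g=g_i$. Use Markov's inequality on the event $\|\theta^1-\theta^0\|_1>r$, and (15) on its complement. Since $v\le\min(m_{J,i},1-m_{J,i})$,
$$\operatorname{Cov}(\theta_i,g_i(\theta)\mid\theta_J)\le r^{-1}\operatorname{Cov}(\theta_i,\|\theta\|_1\mid\theta_J)+\eta^{-r}\mathbb E[e_i(\theta)\mid\theta_J].$$
Substitute this in (16), sum over $i\notin J$, and bound each term with $i\in J$ by one. Averaging over $J$ and using (F3),
$$\frac1N\mathbb E\|\alpha-m_J\|_2^2\le\frac tN+\frac N{4tr}+\eta^{-r}\sqrt{\mathcal R^*}. \tag{17}$$

**Step 4: Part (b).** Take
$$r=\min\Big\{N,\ \frac{\log(1/\mathcal R^*)}{4\log(e/\eta)}\Big\},$$
with $\log(1/0)=\infty$. If $r<1$, the claim is trivial. Otherwise take $t=\lceil Nr^{-5/6}\rceil$. Then $\eta^{-r}\sqrt{\mathcal R^*}\le e^{-r}$, so the right side of (17) is at most $4r^{-1/6}$.

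Write $\alpha-\bar\alpha\mathbf 1=(\alpha-m_J)+(m_J-\mathbb E\theta)+(\mathbb E\theta-\bar\alpha\mathbf 1)$. By (1) and Proposition 4.4,
$$\rho\le2r^{-1/12}+Cr^{-1/24}+N^{-1/2}\le Cr^{-1/24}.\qquad∎$$

## D Proof of Validity and Oracle Power (Theorem 5.1)

**Step 1: Validity.** Condition on the null set, on $\tilde p$, and on the non-null $b_i$. The ordering is now fixed, and the null $b_i$ are independent $\mathrm{Bernoulli}(\omega)$ variables. Rule (3) is Selective SeqStep+ with cutoff $1-\omega$, applied to the values $1-\omega+\omega b_i$. By [3, Theorem 3], this procedure has FDR at most $q$ when the null values are i.i.d., super-uniform and independent of the others. These conditions hold here.

**Step 2: The scores are consistent.** The masked densities have total variation distance at least $\Delta-2\omega$. Theorems 4.2(b) and 4.1(a) therefore give $\mathbb E\|\hat\alpha-\alpha\|_1=o(N)$.

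Put $\ell_i=\mathbb P(\theta_i=1\mid\alpha,\tilde p)$. Direct subtraction gives
$$|\hat\ell_i-\ell_i|\le|\hat\alpha_i-\alpha_i|\,\frac{\max(\tilde f_0,\tilde f_1)}{\tilde h_{\alpha_i}}(\tilde p_i).$$
The last factor has mean at most $2$. Hence $\mathbb E|\hat\ell_i-\ell_i|\le M\,\mathbb E|\hat\alpha_i-\alpha_i|+2/M$ for every $M>0$, and so $\mathbb E\|\hat\ell-\ell\|_1=o(N)$.

The unmasked probability $\mathbb P(\theta_i=1\mid\alpha,p)$ agrees with a $[0,1]$-valued function of $(\alpha,\tilde p)$ unless $b_i=1$. Its $L^1$ distance from its conditional mean $\ell_i$ is thus at most $2\omega$. Put $L_i=\mathbb P(\theta_i=1\mid\mathcal F)$. Since $\hat\ell$ is $\mathcal F$-measurable, Jensen's inequality gives $\mathbb E\|\hat\ell-L\|_1=o(N)$.

**Step 3: The counts concentrate.** Given $(\alpha,\tilde p)$, the ordering is fixed and the pairs $(\theta_i,b_i)$ are independent, with $\mathbb E[\theta_ib_i\mid\alpha,\tilde p]=\omega\ell_i$. Moreover,
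$$\omega^{-1}\,\mathbb E\sum_i(1-\theta_i)b_i\le Nf_1(1-\omega)=o(N),\qquad\mathbb E\sum_ib_i\le\sqrt N.$$
Kolmogorov's maximal inequality now gives, uniformly over initial segments $A$,
$$\frac{1+\sum_{A}b_i}{\omega}=\sum_A\ell_i+o_P(N),\qquad\sum_A(1-\theta_i)(1-b_i)=\sum_A(1-\ell_i)+o_P(N). \tag{18}$$

**Step 4: Comparison with the oracle.** Let $A$ be the initial segment of length $|A^*|$. It minimizes $\sum\hat\ell_i$ among sets of that size. By Step 2,
$$\sum_A\ell_i\le\sum_{A^*}L_i+o_P(N)\le q'|A|+o_P(N).$$
Fix $\kappa>0$. By (18) and $q'<q$, with probability tending to one, either $|A^*|<\kappa N$ or $A$ satisfies (3). In the second case the selected segment contains $A$. In both cases, the number of true discoveries is at least
$$\sum_{A^*}(1-L_i)-\kappa N-o_P(N).$$
The counts are bounded by $N$, so the same bound holds in expectation with $o(N)$ in place of $o_P(N)$. Finally, $\mathbb E\sum_{A^*}(1-L_i)$ is the expected number of true discoveries of $A^*$. Let $\kappa\to0$. ∎
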